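\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\diag}{\mathrm{diag}}
\title{\bf The minimal pseudoinverse matrix at a finite error level: sharp bounds for rank, conditioning and accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
The minimal pseudoinverse matrix method replaces a matrix known with Euclidean error $h$ by a minimizer of the Euclidean norm of the pseudoinverse over its $h$-neighbourhood. We study exact minimizers when $h$ is not small. Let the true matrix $\bar A$ have rank $r\ge1$. The rank of a minimizer never exceeds $\max\{2,\lfloor(4r+1)/3\rfloor\}$, and this bound is attained for every $r$. For rank-deficient $\bar A$ we find the exact error level below which the rank is recovered under all perturbations. It lies between $0.5/\|\bar A^+\|_6$ and $0.8/\|\bar A^+\|_6$, where $\|\cdot\|_6$ is the Schatten 6-norm. For such $\bar A$, and for $h$ below half its least nonzero singular value, we determine the worst-case error up to absolute constants. It can exceed that of the truncated SVD by a factor of order $r^{1/3}$, and by no more. Finally, over all data for which the truncated SVD has rank $\kappa$, the supremum of the ratio of the two condition numbers is asymptotic to $(4\kappa/5)^{1/6}$ as $\kappa\to\infty$.
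\end{quote}

\section{Introduction}
The normal pseudosolution of a degenerate system of linear algebraic equations (SLAE) does not depend continuously on the matrix. When the matrix is known approximately, it is therefore replaced by a nearby matrix that can be pseudo-inverted safely.

The usual choice is the truncated singular value decomposition (TSVD), which gives a matrix of least rank compatible with the data \cite{golub}. Noschese and Reichel \cite{nr1,nr2} derived other choices from matrix nearness problems. In the minimal pseudoinverse matrix (MPM) method of A.S.~Leonov \cite{leo87,tly}, one takes a compatible matrix whose pseudoinverse has the least Euclidean norm. The recent MPMI method \cite{leo24} uses such matrices specifically to improve conditioning.

The justification of the MPM method, as presented in \cite{leo24}, rests on the fact that it finds the correct rank for sufficiently small errors. For large or ill-conditioned matrices the required smallness is very restrictive. We therefore ask: \emph{up to what error level does the method find the rank, and what does it produce beyond that level?}

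We compute this level exactly and give sharp bounds for the rank, the condition number and the error. The rank can be overestimated, but only by about one third. The other answers are governed by the \emph{Schatten 6-norm} of the pseudoinverse, although the method is defined in Euclidean terms only. All results concern exact minimizers and worst-case perturbations.

Sect.~2 recalls the methods and the known estimates. Sect.~3 contains auxiliary statements. In Sect.~4 we state the problem in detail and study the rank. Conditioning and accuracy are compared with those of TSVD in Sect.~5. Numerical examples and conclusions are given in Sect.~6.

\section{On the TSVD and MPM methods}
All matrices are real, of size $m\times n$, and $M=\min(m,n)$. The Schatten norm $\|X\|_p$ is the $\ell^p$-norm of the singular values of $X$. Thus $\|X\|=\|X\|_2$ is the Euclidean (Frobenius) norm and $\|X\|_\infty$ is the spectral norm. For $X\ne0$, the condition number $\nu_s(X)$ is the ratio of the largest to the least nonzero singular value.

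The exact matrix $\bar A\neq0$ has rank $r$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. The \emph{data} are a number $h>0$ and a matrix $A_h$ with $\|A_h-\bar A\|\le h$. We write
\[
A_h=U\diag(\rho_1,\dots,\rho_M)V^T,\quad \rho_1\ge\dots\ge\rho_M\ge0,\qquad
\mathcal A_h=\{X:\|X-A_h\|\le h\}.
\]

\textbf{TSVD method.} Let $\kappa$ be the least integer $\ge0$ with $\sum_{k>\kappa}\rho_k^2\le h^2$, and put $\hat A_h=U\diag(\rho_1,\dots,\rho_\kappa,0,\dots,0)V^T$. The number $\kappa$ is the least rank in $\mathcal A_h$, so $\kappa\le r$.

\textbf{MPM method.} An \emph{MPM matrix} is any $\tilde A_h\in\mathcal A_h$ such that
\begin{equation}\label{mpm}
\|\tilde A_h^+\|=\min\{\|X^+\|:\ X\in\mathcal A_h\}.
\end{equation}
We denote its rank by $q$ and its singular values by $s_1\ge s_2\ge\dots$. If $\|A_h\|\le h$, both methods return zero. Statements that involve $\kappa$, $s_k$ or condition numbers assume $h<\|A_h\|$.

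The algorithm of \cite{leo87,leo24} uses the matrices
\[
A(\lambda)=U\diag(y_1(\lambda),\dots,y_M(\lambda))V^T,\qquad\lambda>0.
\]
If $\lambda\le\frac{27}{16}\rho_k^4$, then $y_k(\lambda)\in(\rho_k,\frac32\rho_k]$ is the positive root of $y^3(y-\rho_k)=\lambda$. Otherwise $y_k(\lambda)=0$. An ordinary root of the equation $\|A(\lambda)-A_h\|=h$ gives a solution of \eqref{mpm}. The left-hand side may instead jump over $h$. In that case too, ``MPM matrix'' will mean a solution of \eqref{mpm}. The MPMI method builds $A(\lambda)$ from the exact matrix and finds $\lambda$ from the discrepancy of the SLAE.

Since $\|\tilde A_h-\bar A\|\le2h$ and $\|\tilde A_h^+\|\le\|\bar A^+\|$, Lemma~1 of \cite{leo24} gives
\begin{equation}\label{known}
2h\|\bar A^+\|<1\quad\Longrightarrow\quad q=r,\qquad
\|\tilde A_h^+-\bar A^+\|\le\frac{2h\|\bar A^+\|^2}{(1-2h\|\bar A^+\|)^3}.
\end{equation}
The method is also described there as optimal in order, in both accuracy and condition number. It was developed further in \cite{leo91a,leo91b,leo98}. Our account of the earlier theory follows \cite{leo24}; we have not had access to the full texts of the older papers. General perturbation bounds for pseudoinverses \cite{wedin,mz,xu} involve $\|\tilde A_h^+\|_\infty$ or the rank of $\tilde A_h$, which are the quantities we have to determine.

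\section{Auxiliary statements}
We use two published inequalities. The first is due to Mirsky \cite{mirsky}: the Euclidean distance between the ordered vectors of singular values of $X$ and $Y$ is at most $\|X-Y\|$. The second is due to Meng and Zheng \cite{mz}: if $X$ and $Y$ have the same rank, then
\begin{equation}\label{MZ}
\|X^+-Y^+\|\le\|X^+\|_\infty\|Y^+\|_\infty\|X-Y\|.
\end{equation}

Call $y\in[0,\infty)^M$ \emph{admissible} if $\sum_k(y_k-\rho_k)^2\le h^2$, and put $f(y)=\sum_{y_k>0}y_k^{-2}$. By Mirsky's inequality, the singular values of any $X\in\mathcal A_h$ form an admissible vector. Conversely, every admissible $y$, ordered or not, gives the matrix $U\diag(y)V^T\in\mathcal A_h$. Hence \eqref{mpm} reduces to minimizing the lower semicontinuous function $f$ over the compact set of admissible vectors. The vector $s$ is a minimizer, and $U\diag(s)V^T$ is again an MPM matrix, which we call \emph{diagonal}.

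The first two lemmas express the Lagrange principle on which the algorithm of \cite{leo87} is based. We prove them for completeness.

\begin{lemma}\label{l1}
Put $d_k=s_k-\rho_k$ for $k\le q$. There is $\lambda\ge0$ such that
\begin{equation}\label{kkt}
d_k=\lambda s_k^{-3},\quad 0\le d_k<\rho_k\quad(k\le q),\qquad
\sum_{k\le q}d_k^2+\sum_{k>q}\rho_k^2=h^2.
\end{equation}
In particular, $q\le\mathrm{rank}\,A_h$, and $d_k$, $d_k/s_k$, $s_k/\rho_k$ are non-decreasing in $k\le q$.
\end{lemma}
Proof. The constraint is active, since otherwise we could increase $s_1$. If all $d_k$ vanish, take $\lambda=0$. Otherwise the Lagrange rule in the first $q$ variables gives $d_k=\lambda s_k^{-3}$ with $\lambda>0$. If $d_k\ge\rho_k$, then replacing $s_k$ by zero preserves admissibility and decreases $f$. $\square$

\begin{lemma}\label{l2}
For every $\lambda>0$, $A(\lambda)$ is an MPM matrix for $h=\|A(\lambda)-A_h\|$.
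\end{lemma}
Proof. On $y>0$, the convex function $\lambda y^{-2}+(y-\rho)^2$ has its minimum at $y=\rho+d$, where $d(\rho+d)^3=\lambda$. The minimum equals $d\rho+2d^2$. It is at most $\rho^2$ exactly when $d\le\rho/2$, that is, when $\lambda\le\frac{27}{16}\rho^4$. Thus $y(\lambda)$ minimizes $\lambda f(y)+\sum_k(y_k-\rho_k)^2$ over $[0,\infty)^M$, and the claim follows. $\square$

The next lemma is our main tool. It compares an MPM matrix with a competitor whose rank is smaller by one. Put $G(a,b)=b/(\sqrt a+\sqrt b)$. For $1\le a<b$ let $\alpha=\sqrt a+\sqrt{a-1}$ and $\beta=\sqrt b+\sqrt{b-1}$. Then
\begin{equation}\label{ident}
(b-a)\,[G(a,b)-G(a-1,b-1)]=\frac{(\beta-\alpha)(2\alpha-\beta-\beta^{-3})}{4\alpha}.
\end{equation}
Indeed, $2\sqrt a=\alpha+\alpha^{-1}$, $2\sqrt{a-1}=\alpha-\alpha^{-1}$ and $4a-2=\alpha^2+\alpha^{-2}$, and likewise for $b$. So the left-hand side of \eqref{ident} is
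\[
b^{3/2}-(b-1)^{3/2}-\bigl[b\sqrt a-(b-1)\sqrt{a-1}\,\bigr]
=\frac{3\beta+\beta^{-3}}4-\frac\alpha2-\frac{\beta^2+\beta^{-2}}{4\alpha},
\]
which equals the right-hand side.

\begin{lemma}\label{l3}
Let $N=q-\kappa\ge1$. Then $d_q>0$, and the numbers
\[
D^2=\sum_{k\le q}d_k^2,\qquad a=\frac{D^2}{\rho_q^2},\qquad
b=\frac{D^2}{d_q^2}=\sum_{k\le q}\Bigl(\frac{s_q}{s_k}\Bigr)^6
\]
satisfy $N\le a<b\le q$. If $N\ge2$, then also $b>4a-2$.
\end{lemma}
Proof. By \eqref{kkt} and the definition of $\kappa$, we have $D^2\ge\sum_{\kappa<k\le q}\rho_k^2\ge N\rho_q^2>0$. Together with Lemma~\ref{l1}, this gives everything except the last claim.

Scale so that $\rho_q=1$. Put
\[
d=d_q=\sqrt{a/b},\qquad \theta=\sqrt{(D^2-1)/(D^2-d^2)}\in[0,1).
\]
The vector with entries $\rho_k+\theta d_k$ for $k<q$ and zeros elsewhere is admissible, because $\theta^2(D^2-d^2)+1=D^2$. The minimality of $s$ therefore gives
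\begin{equation}\label{drop}
(1+d)^{-2}\le\sum_{k<q}\bigl[(\rho_k+\theta d_k)^{-2}-s_k^{-2}\bigr].
\end{equation}
For every $k\le q$,
\[
(\rho_k+\theta d_k)^{-2}-s_k^{-2}=\frac{2d_k^2}{\lambda}\int_0^{1-\theta}\Bigl(1-u\frac{d_k}{s_k}\Bigr)^{-3}du,
\]
and the integral is largest for $k=q$. Since $\sum_{k<q}d_k^2=(b-1)d^2$, we obtain
\[
(1+d)^{-2}\le(b-1)\bigl[(1+\theta d)^{-2}-(1+d)^{-2}\bigr].
\]
Here $\theta d=\sqrt{(a-1)/(b-1)}$, so this inequality says that $G(a,b)\le G(a-1,b-1)$. By \eqref{ident}, $2\alpha\le\beta+\beta^{-3}$. If $N\ge2$, then $\beta>\alpha>2$, and
\[
16a-8=4\alpha^2+4\alpha^{-2}\le(4b-2)+\beta^{-2}+\beta^{-6}+4\alpha^{-2}<4b.\qquad\square
\]

The last lemma has the form of the variational inequalities of regularization theory \cite{hkps}. Its proof uses the doubly stochastic weights of Hoffman and Wielandt \cite{hw}.

\begin{lemma}\label{l4}
For matrices $X,Y$ of the same size and of arbitrary ranks,
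\[
\tfrac12\|X^+-Y^+\|^2\le\|X^+\|^2-\|Y^+\|^2+2\|Y^+\|_6^3\,\|X-Y\|.
\]
\end{lemma}
Proof. We first check that for real numbers $x,y$,
\begin{equation}\label{scalar}
\tfrac12(x^+-y^+)^2\le(x^+)^2-(y^+)^2+2|y^+|^3|x-y|,
\end{equation}
where $x^+=1/x$ for $x\neq0$ and $0^+=0$. The case $y=0$ is clear. Otherwise we may take $y=1$, by homogeneity. The cases $x=0$ and $x=1$ are clear. After multiplication by $2x^2/|1-x|$, the inequality becomes $4x^2+3x+1\ge0$ for $x<1$ and $(4x+1)(x-1)\ge0$ for $x>1$. Both are true.

Let $X,Y$ be symmetric, with eigenvalues $x_i,y_j$ and orthonormal eigenvectors $u_i,v_j$. The matrix $w_{ij}=(u_i^Tv_j)^2$ is doubly stochastic, and
\[
\|X-Y\|^2=\sum w_{ij}(x_i-y_j)^2,\qquad \|X^+-Y^+\|^2=\sum w_{ij}(x_i^+-y_j^+)^2.
\]
Sum \eqref{scalar} with these weights and apply the Cauchy--Schwarz inequality to the last term. This proves the symmetric case. In general, replace $X$ by $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, and similarly $Y$. This doubles every term of the inequality. $\square$

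\section{Detailed formulation of the problem and the rank of the MPM matrix}
If $h<\sigma_r/2$, every matrix in $\mathcal A_h$ is at distance less than $\sigma_r$ from $\bar A$ and so has rank at least $r$. Hence $\kappa=r$ and $q\ge r$. In this range TSVD always finds the rank. The MPM method need not do so.

\begin{example}\label{ex1}
A spurious singular value.
\end{example}
Let $\bar A=\diag(63I_{512},0)$, $A_h=\diag(63I_{512},24)$ and $h=24<\sigma_r/2$. Then $\hat A_h=\bar A$. For $\lambda=64^3=8\cdot32^3<\frac{27}{16}24^4$ we get $A(\lambda)=\diag(64I_{512},32)$ and $\|A(\lambda)-A_h\|^2=512+64=h^2$. By Lemma~\ref{l2} this is an MPM matrix. Its rank is too large, and its condition number is twice that of $\bar A$. Deleting the value $24$ would use up the whole tolerance $h$, and it is more profitable to enlarge the other $512$ values slightly. $\square$

\medskip
We first determine how many spurious singular values there can be. Put $Q(1)=2$ and $Q(k)=\lfloor(4k+1)/3\rfloor$ for $k\ge2$.

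\begin{theorem}\label{t1}
Every MPM matrix satisfies $\kappa\le q\le Q(\kappa)\le Q(r)$. For each $r\ge1$ there are an exact matrix of rank $r$ and data for which $q=Q(r)$.
\end{theorem}
Proof. If $q\le\kappa+1$, the bound holds. If $N=q-\kappa\ge2$, Lemma~\ref{l3} gives $q>4N-2$. Since these are integers, $q\ge4(q-\kappa)-1$, that is, $3q\le4\kappa+1$.

For sharpness let $Q=Q(r)$, $A_h=I_Q$, $\bar A=\diag(I_r,0)$ and $h^2=Q-r$. Then $\kappa=r$. By Lemma~\ref{l1}, a solution of rank $r+j$, where $0\le j\le Q-r$, has all its nonzero singular values equal to $1+\sqrt{j/(r+j)}$. Each of these candidates is admissible and has $f^{1/2}=G(j,r+j)$.

Apply \eqref{ident} with $a=j\ge1$ and $b=r+j$. If $r\ge2$, then $b\ge4j-1$, so
\[
\beta\ge\sqrt{4j-1}+\sqrt{4j-2}>\sqrt{4j}+\sqrt{4j-4}=2\alpha.
\]
If $r=1$, then $\beta=1+\sqrt2>2=2\alpha$. Thus $G(j,r+j)$ strictly decreases for $j=0,\dots,Q-r$, and $q=Q$. $\square$

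\medskip
Now fix a rank-deficient exact matrix, $0<r<M$. By orthogonal invariance we take it to be diagonal. We say that \emph{the rank is recovered at level $h$} if $q=r$ for all $A_h$ with $\|A_h-\bar A\|\le h$ and all corresponding MPM matrices. Define
\[
\Phi(h)=\max\Bigl\{(h+e_0)^2\sum_{k=1}^r\bigl[\sigma_k^{-2}-(\sigma_k+e_k)^{-2}\bigr]:\ e_0,\dots,e_r\ge0,\ \sum_{k=0}^re_k^2\le h^2\Bigr\}.
\]
The substitution $e_k=he_k'$ shows that $\Phi$ is continuous and increases strictly from $0$ to $\infty$. Let $h_+$ be the root of $\Phi(h)=1$, and put
\[
h_*=\min\{h_+,\sigma_r/2\},\qquad L=\|\bar A^+\|_6,\qquad c_0=\Bigl(\frac{27}{50\sqrt5}\Bigr)^{1/3}=0.6227\ldots
\]

\begin{theorem}\label{t2}
Let $0<r<M$. Then:

1) if $h<h_+$, then always $q\le r$; if $h_+\le h<\sigma_r$, then the matrix $A_h=\diag(\sigma_1,\dots,\sigma_r,h,0,\dots,0)$ has an MPM matrix of rank $r+1$;

2) the rank is recovered at level $h$ if and only if $h<h_*$;

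3) $c_0\le h_+L<4/5$, and consequently
\[
\frac1{2\|\bar A^+\|_6}\le h_*<\frac4{5\|\bar A^+\|_6};
\]

4) $h_*L=1/2$ for $r=1$, and $h_+L\to c_0$ for $\bar A=\diag(I_r,0)$ as $r\to\infty$.
\end{theorem}
Proof. 1) Suppose that $q>r$. Put $y_k=\max(\rho_k,\sigma_k)$ for $k\le r$ and $y_k=0$ for $k>r$. This vector is admissible, because $(\sigma_1,\dots,\sigma_r,0,\dots,0)$ is admissible and $|y_k-\rho_k|\le|\sigma_k-\rho_k|$ for $k\le r$. From $f(s)\le f(y)$ we get
\[
s_{r+1}^{-2}\le\sum_{k\le r}\bigl[y_k^{-2}-s_k^{-2}\bigr]
\le\sum_{k\le r}\bigl[y_k^{-2}-(y_k+d_k)^{-2}\bigr]
\le\sum_{k\le r}\bigl[\sigma_k^{-2}-(\sigma_k+d_k)^{-2}\bigr].
\]
The second step uses $y_k\ge\rho_k$. The third uses $y_k\ge\sigma_k$ and the convexity of $y^{-2}$. Mirsky's inequality gives $\rho_{r+1}\le h$, so $s_{r+1}\le h+d_{r+1}$. Taking $e_0=d_{r+1}$ and $e_k=d_k$, we find $\Phi(h)\ge1$. Hence $h\ge h_+$.

Now let $h_+\le h<\sigma_r$ and take the indicated $A_h$. The only admissible vector with at most $r$ nonzero entries is $(\sigma_1,\dots,\sigma_r,0,\dots,0)$. If $e$ realizes $\Phi(h)\ge1$, then $(\sigma_1+e_1,\dots,\sigma_r+e_r,h+e_0,0,\dots,0)$ is admissible, and its value of $f$ is no larger. So some minimizer has rank greater than $r$. By Lemma~\ref{l1} this rank is $r+1$.

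2) If $h<h_*$, then $q\le r$ by 1), and $q\ge r$ since $h<\sigma_r/2$. If $h\ge h_*$, there are three cases. Let $A'$ be $\bar A$ with $\sigma_r$ replaced by zero.

If $h\ge\sigma_r$, take $A_h=A'$. Then $q\le\mathrm{rank}\,A'<r$.

If $h_+\le h<\sigma_r$, use 1).

If $\sigma_r/2\le h<h_+$, take $A_h=(\bar A+A')/2$, which lies within $h$ of both $\bar A$ and $A'$. For $r=1$ this gives $\tilde A_h=0$. For $r>1$, the function $\Phi$ of $A'$ does not exceed that of $\bar A$, so 1) applied to $A'$ gives $q\le r-1$.

3) We have $\sigma_k^{-2}-(\sigma_k+e_k)^{-2}\le2e_k\sigma_k^{-3}$. With $e_0=uh$, the Cauchy--Schwarz inequality gives
\[
\Phi(h)\le2(hL)^3\max_{0\le u\le1}(1+u)^2\sqrt{1-u^2}=(hL/c_0)^3,
\]
the maximum being attained at $u=2/3$. Thus $h_+L\ge c_0$.

For the upper bound, scale so that $L=1$. Then all $\sigma_k\ge1$. Take $h=0.8$, $e_0=0.64$ and $e_k=0.48\sigma_k^{-3}$. By the concavity of $x\mapsto1-(1+x)^{-2}$,
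\[
\sigma_k^{-2}\bigl[1-(1+0.48\sigma_k^{-4})^{-2}\bigr]\ge\sigma_k^{-6}(1-1.48^{-2}).
\]
Hence $\Phi(0.8)\ge1.44^2(1-1.48^{-2})>1$. The bounds for $h_*$ follow, since $\sigma_rL\ge1$.

4) For $r=1$ we have $\sigma_rL=1$, and $c_0>1/2$. For $\bar A=\diag(I_r,0)$ we have $L=r^{1/6}$. Fix $c>c_0$ and take $h=cr^{-1/6}$, $e_0=2h/3$ and $e_k=\sqrt5\,h/(3\sqrt r)$. The expression defining $\Phi(h)$ tends to $(c/c_0)^3>1$. So $h_+L<c$ for large $r$. $\square$

\medskip
Thus $2h\|\bar A^+\|_6<1$ suffices for $q=r$. This range of $h$ is wider than the one in \eqref{known} by a factor of up to $r^{1/3}$. No condition $h\|\bar A^+\|_p<c$ with fixed $p>6$ and $c>0$ suffices, since $h_*\|\bar A^+\|_p\to0$ for $\bar A=\diag(I_r,0)$.

\section{Conditioning and accuracy in comparison with the TSVD method}
The next theorem places no restriction on the rank of $\bar A$. It shows that an MPM matrix nearly minimizes the Schatten 6-norm of the pseudoinverse, and that this fails for every larger exponent.

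\begin{theorem}\label{t3}
Let $0<h<\|A_h\|$. Every MPM matrix satisfies:

1) $\sum_{\kappa<k\le q}s_k^{-6}\le\frac45\|\hat A_h^+\|_6^6$;

2) $\|\tilde A_h^+\|_6\le(9/5)^{1/6}\|\hat A_h^+\|_6\le2.21\,\|X^+\|_6$ for all $X\in\mathcal A_h$;

3) $\dfrac12<\dfrac{\nu_s(\tilde A_h)}{\nu_s(\hat A_h)}\le\Bigl(\dfrac{4\kappa}5\Bigr)^{1/6}+\kappa^{-1/2}$.

\noindent Over matrices of all sizes, the constants $4/5$ in 1) and $9/5$ in 2) are best possible, and $\|\tilde A_h^+\|_p/\|\hat A_h^+\|_p$ is unbounded for each $p>6$. The supremum of the ratio in 3) for given $\kappa$ is asymptotic to $(4\kappa/5)^{1/6}$ as $\kappa\to\infty$.
\end{theorem}
Proof. 1) We may assume $N=q-\kappa\ge1$. We use the notation of Lemma~\ref{l3} and its proof, with $\rho_q=1$ and $d=d_q$. We have $\sum_{\kappa<k\le q}(s_q/s_k)^6\le N\le a=d^2b$, and hence
\begin{equation}\label{extra}
\sum_{\kappa<k\le q}s_k^{-6}\le\frac{d^2}{1-d^2}\sum_{k\le\kappa}s_k^{-6}.
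\end{equation}
Since $s_k\ge\rho_k$, this settles the case $d\le2/3$.

Let $d>2/3$. Then $N=1$, because $N\ge2$ would give $d^2=a/b<a/(4a-2)\le1/3$. Put $T=\|\hat A_h^+\|_6^3$. By \eqref{drop} and the Cauchy--Schwarz inequality,
\[
(1+d)^{-2}\le2(1-\theta)\sum_{k\le\kappa}d_k\rho_k^{-3}
\le2T\bigl(\sqrt{D^2-d^2}-\sqrt{D^2-1}\,\bigr)\le2T\sqrt{1-d^2}.
\]
Therefore $T^2s_q^6=T^2(1+d)^6\ge\frac{1+d}{4(1-d)}>\frac54$, as required.

2) The first inequality follows from 1) and $s_k\ge\rho_k$. Let $X\in\mathcal A_h$ have singular values $y_k$, and put $J=\{k:0<y_k<2\rho_k\}$. For $k\notin J$ we have $|y_k-\rho_k|\ge\rho_k$. So $\sum_{k\notin J}\rho_k^2\le h^2$, which forces $|J|\ge\kappa$. Hence
\[
\|X^+\|_6^6\ge2^{-6}\sum_{k\in J}\rho_k^{-6}\ge2^{-6}\|\hat A_h^+\|_6^6.
\]
It remains to note that $2(9/5)^{1/6}<2.21$.

3) The lower bound follows from $s_1\ge\rho_1$ and $s_q<2\rho_q\le2\rho_\kappa$. By Lemma~\ref{l1},
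\begin{equation}\label{R}
\frac{\nu_s(\tilde A_h)}{\nu_s(\hat A_h)}=\frac{s_1}{\rho_1}\,\frac{\rho_\kappa}{s_q}\le\frac{s_\kappa}{s_q}=:R.
\end{equation}
If $q=\kappa$, then $R=1$. Otherwise 1) gives $\rho_\kappa/s_q\le K:=(4\kappa/5)^{1/6}$. Also $d_\kappa/s_q=R^{-3}d_q/s_q<R^{-3}/2$. So $R\le K+R^{-3}/2$, whence $R\le K+K^{-3}/2\le K+\kappa^{-1/2}$.

To prove sharpness, fix $c>c_0$ and let $A_h=\diag(I_r,h)$ with $h=cr^{-1/6}$. For large $r$ we have $\kappa=r$ and $\hat A_h=\diag(I_r,0)$, and Theorem~\ref{t2} gives an MPM matrix with $q=r+1$. By Lemma~\ref{l1}, $s_1=\dots=s_r\in[1,1+h]$. Writing $d_q=uh$, we obtain from \eqref{kkt}
\[
\frac{\sqrt{1-u^2}}{u(1+u)^3}=c^3s_1^{-3}\to c^3.
\]
The left-hand side decreases in $u$ and equals $c_0^3$ at $u=2/3$. So for large $r$ we have $u<2/3$ and $s_q^{-1}>\frac3{5c}r^{1/6}$. Since $\frac3{5c_0}=(4/5)^{1/6}$ and $c>c_0$ is arbitrary, all the sharpness statements follow. $\square$

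\medskip
For the matrices $A(\lambda)$, and so for those of the MPMI method, the upper bound can be found exactly.

\begin{corollary}\label{c1}
Let $A(\lambda)\ne0$, and let $\hat A_h$ be the TSVD matrix for $h=\|A(\lambda)-A_h\|$. Then
\[
\frac23\le\frac{\nu_s(A(\lambda))}{\nu_s(\hat A_h)}\le\max\{1,(\kappa/3)^{1/6}\}.
\]
The upper bound is attained for every $\kappa\ge3$.
\end{corollary}
Proof. By Lemma~\ref{l2}, $A(\lambda)$ is an MPM matrix, and it has $d_q\le\rho_q/2$. This gives the lower bound. If $q>\kappa$, then \eqref{extra} gives $s_q^{-6}\le\frac13\kappa s_\kappa^{-6}$. So the upper bound follows from \eqref{R}.

For equality put $R=(\kappa/3)^{1/6}\ge1$, $A_h=\diag((3R-R^{-3})I_\kappa,2)$ and $\lambda=27$. Then $A(\lambda)=\diag(3RI_\kappa,3)$ and $h^2=\kappa R^{-6}+1=4$. The TSVD matrix has rank $\kappa$ and condition number 1. $\square$

\medskip
Thus the gain over TSVD never exceeds the factor $3/2$ that appears in \cite{leo24}, whereas the loss can be unbounded. Note that we compare the methods at the same tolerance in the matrix, while the experiments in \cite{leo24} compare them at the same discrepancy level.

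We turn to accuracy. Let $\Delta(h)=\sup\|\tilde A_h^+-\bar A^+\|$, where the supremum is taken over all $A_h$ with $\|A_h-\bar A\|\le h$ and all corresponding MPM matrices. As before, $L=\|\bar A^+\|_6$.

\begin{theorem}\label{t4}
1) For every $\bar A\neq0$ and every $h>0$, $\Delta(h)\le(8hL^3)^{1/2}$.

2) If $0<r<M$ and $0<h<h_*$, then $\frac23h\sigma_r^{-2}\le\Delta(h)\le4h\sigma_r^{-2}$.

3) If $0<r<M$ and $h_*\le h<\sigma_r/2$, then $\frac13\Omega\le\Delta(h)\le6\Omega$, where
\[
\Omega=L\min\bigl\{(hL)^{1/2},\ (M-r)^{1/2}(hL)^{-1/4}\bigr\}.
\]
\end{theorem}
Proof. 1) Apply Lemma~\ref{l4} to $X=\tilde A_h$ and $Y=\bar A$, using $\|X^+\|\le\|Y^+\|$ and $\|X-Y\|\le2h$.

In 2) and 3) we have $q\ge r$ and
\begin{equation}\label{half}
s_k\ge\rho_k\ge\sigma_k-h>\sigma_k/2\qquad(k\le r).
\end{equation}

2) Here $q=r$, and the upper bound follows from \eqref{MZ} and \eqref{half}. For the lower bound, form $A_h$ by replacing the entry $\sigma_r$ of $\bar A$ with $\sigma_r+h$. The corresponding entry of a diagonal MPM matrix is at least $\sigma_r+h$. So the error is at least $\sigma_r^{-1}-(\sigma_r+h)^{-1}\ge\frac23h\sigma_r^{-2}$.

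3) Put $\ell=M-r$, $t=hL$ and $w=(h/L^3)^{1/4}$. Then
\[
h^2/w^2=t^{3/2},\qquad\Omega^2=\min\{\ell,t^{3/2}\}/w^2,\qquad2w^4<\sigma_r^4.
\]

\emph{Upper bound.} If $\ell\ge t^{3/2}$, it follows from 1). Let $\ell<t^{3/2}$, and let $X$ be the SVD truncation of $\tilde A_h$ to rank $r$. By Mirsky's inequality, $\|X-\tilde A_h\|\le\|\bar A-\tilde A_h\|\le2h$, so $\|X-\bar A\|\le4h$. By \eqref{MZ} and \eqref{half},
\[
\|X^+-\bar A^+\|\le8h\sigma_r^{-2}\le4/w\le4\Omega.
\]
If $q=r$, we are done. If $q>r$, each of the $\ell$ terms with $k>r$ in the last equality of \eqref{kkt} is at most $s_q^2$. Moreover $\lambda=d_qs_q^3\le s_q^4/2$, so by \eqref{half} the terms with $k\le r$ sum to at most $16s_q^8L^6$. Dividing by $h^2$, we obtain
\[
1\le16(s_q/w)^8+(s_q/w)^2.
\]
Hence $s_q>w/2$, and $\|\tilde A_h^+-X^+\|\le\sqrt\ell/s_q\le2\Omega$.

\emph{Lower bound.} In this range $h\ge h_+$. First let $t^3<2$. The data of Theorem~\ref{t2}, part 1), have a diagonal MPM matrix with $0<s_{r+1}<2h$. So
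\begin{equation}\label{jump}
\Delta(h)\ge\frac1{2h},
\end{equation}
and $1/(2h)=L/(2t)\ge Lt^{1/2}/(2\sqrt2)\ge\Omega/3$.

Now let $t^3\ge2$. Put $\tau=2^{1/4}w<\sigma_r$ and $j=\min\{\ell,\lfloor h^2/\tau^2\rfloor\}$. Since $h^2/\tau^2=t^{3/2}/\sqrt2\ge1$, we have $j\ge\min\{\ell,t^{3/2}\}/(2\sqrt2)$. Take
\[
A_h=\diag(\sigma_1,\dots,\sigma_r,\tau I_j,0,\dots,0),
\]
which lies within $h$ of $\bar A$. For $0<\lambda\le\lambda_0=\frac{27}{16}\tau^4$, the matrix $A(\lambda)$ retains all $r+j$ nonzero singular values. On this interval $\|A(\lambda)-A_h\|$ is continuous, and it tends to zero as $\lambda\to0$. Since $y_k(\lambda_0)\le\frac32\sigma_k$ for $k\le r$, its value at $\lambda_0$ is at least $\lambda_0(2/3)^3L^3=h$. By Lemma~\ref{l2}, one of these matrices $A(\lambda)$ is an MPM matrix at level $h$. Its $j$ spurious entries are at most $3\tau/2$, so
\[
\Delta(h)^2\ge\frac{4j}{9\tau^2}\ge\frac{\Omega^2}9.\qquad\square
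\]

\begin{corollary}\label{c2}
For every $\bar A\ne0$ and every $h>0$,
\[
\Delta(h)\le4h\|\bar A^+\|_6^2\le4r^{1/3}h\sigma_r^{-2}.
\]
For $\bar A=\diag(I_r,0)$ with $M>r\ge17$ and $h=\frac45r^{-1/6}<\sigma_r/2$, one has $\Delta(h)\ge\frac{25}{32}r^{1/3}h\sigma_r^{-2}$.
\end{corollary}
Proof. If $2hL\ge1$, use Theorem~\ref{t4}, part 1). If $2hL<1$, then $h<\sigma_r/2$ and $q=r$. This follows from Theorem~\ref{t2} when $r<M$, and from $q\ge r$ when $r=M$. Now \eqref{MZ} and \eqref{half} give $\Delta(h)\le4h\sigma_r^{-2}\le4hL^2$. The last claim is \eqref{jump}, whose proof needs only $h_+\le h<\sigma_r$. $\square$

\medskip
Unlike \eqref{known}, this estimate needs no smallness assumption. For a right-hand side with $\|u_\delta-\bar u\|\le\delta$, it bounds the error of the approximate normal pseudosolution:
\[
\|\tilde A_h^+u_\delta-\bar A^+\bar u\|\le4h\|\bar A^+\|_6^2\|u_\delta\|+\delta/\sigma_r.
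\]

For TSVD, $\kappa=r$ on the whole interval $0<h<\sigma_r/2$. The proof of Theorem~\ref{t4}, part 2), shows that its worst-case error there lies between $\frac23h\sigma_r^{-2}$ and $4h\sigma_r^{-2}$. So on this interval the largest possible ratio of the worst-case errors of the two methods has the exact order $r^{1/3}$.

\section{Numerical examples}
All values below come from closed formulas. Example~\ref{ex1} is the case $R=2$ of the following family. For an integer $R\ge2$ put
\[
r=8R^6,\quad\sigma=4R^4-1,\quad h=3R^3,\quad\bar A=\diag(\sigma I_r,0),\quad A_h=\diag(\sigma I_r,h).
\]
Then $\hat A_h=\bar A$. The equation $\|A(\lambda)-A_h\|=h$ has the ordinary root $\lambda=64R^{12}$, so the standard algorithm returns $\tilde A_h=\diag(4R^4I_r,4R^3)$. Its error in the spectral norm is $\|\tilde A_h^+-\bar A^+\|_\infty=1/(4R^3)$.

\begin{center}
Table 1. The MPM and TSVD matrices for the model family\\[1mm]
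\begin{tabular}{|c|c|c|c|}
\hline
$r$ & 512 & 5832 & 32768\\ \hline
$h/\sigma$ & 0.381 & 0.251 & 0.188\\ \hline
$h\|\bar A^+\|_6$ & 1.077 & 1.064 & 1.062\\ \hline
$\nu_s(\hat A_h)$ & 1 & 1 & 1\\ \hline
$\nu_s(\tilde A_h)$ & 2 & 3 & 4\\ \hline
$\|\tilde A_h^+-\bar A^+\|_\infty/(h\sigma^{-2})$ & 5.17 & 11.93 & 21.29\\ \hline
\end{tabular}
\end{center}

The ratio $h/\sigma$ tends to zero, but $h\|\bar A^+\|_6$ stays above the threshold of Theorem~\ref{t2}. The condition number grows as $r^{1/6}$ and the normalized error as $r^{1/3}$.

Overestimation of the rank also occurs for small matrices. For the $7\times7$ matrix $\diag(I_6,0)$, the choice $e_0=1/\sqrt8$, $e_k=1/\sqrt{48}$ gives $\Phi(1/2)>1.03$. So $h_+<\sigma_r/2$, and there are error levels at which TSVD always finds the rank while the MPM method does not.

In conclusion, the MPM method has rank and error guarantees at every error level, and its losses relative to TSVD grow slowly with the rank. For $h<\sigma_r/2$ the unbounded losses come only from singular values with indices above $\kappa$. If the minimum in \eqref{mpm} is restricted to matrices of rank $\kappa$, the minimizer still has $s_k\ge\rho_k$ for $k\le\kappa$, and \eqref{MZ} gives the error bound $4h\sigma_r^{-2}$ on that whole interval.

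\end{document}
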